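# The Critical Damping Curve and Sharp Asymptotic Gains for a Boundary-Forced String With Kelvin-Voigt Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a string of unit length with constant Kelvin-Voigt damping $\sigma>0$, constant viscous damping $\mu\ge0$, and a bounded disturbance prescribing the displacement of one end. We prove that the asymptotic gain of the displacement in the $L^2$ norm equals the static gain $1/\sqrt3$ if and only if $\mu\ge\mu_*(\sigma)$, where $\mu_*(\sigma)=2\pi-\pi^2\sigma$ for $\sigma\le1/\pi$ and $\mu_*(\sigma)=1/\sigma$ otherwise. The equality was previously known for $\mu\sigma\ge1$. For all $\sigma>0$, $\mu\ge0$ and $1\le p\le\infty$, we also give an explicit formula for the gain in the $L^p$ norm whose error is bounded by an absolute constant (at most $2.4$ for $p=2$). All these gains are non-increasing in both damping coefficients. For $\mu\ge4$, the gain in the sup norm tends to $\coth(\mu/2)$ as $\sigma\to0^+$.

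## 1. Introduction

The asymptotic gain is one of the basic quantities of Input-to-State Stability (ISS) theory [13]. It measures the largest lasting effect of a disturbance of unit amplitude. For 1-D parabolic equations with boundary disturbances, optimal $L^2$ gains can be read from the steady states [5]. Wave equations are harder, because resonance can make an oscillating disturbance more harmful than a constant one.

ISS estimates for strings with Kelvin-Voigt damping were obtained in [6] in the sup norm, and in [7] for a clamped-free string. Bounded-input bounded-output stability of hyperbolic boundary control systems was studied in [11], and the computation of ISS gains from discretizations in [3].

The closest work is that of Karafyllis, Kontorinaki and Krstic [4], who considered the system

$$u_{tt}=u_{xx}+\sigma u_{txx}-\mu u_t,\qquad (t,x)\in(0,+\infty)\times(0,1),\tag{1}$$

$$u(t,0)=d(t),\qquad u(t,1)=0,\qquad t\ge0,\tag{2}$$

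with constants $\sigma>0$, $\mu\ge0$. Let $\gamma_p$ denote the asymptotic gain from $d$ to the $L^p$ norm of $u$. Theorem 3.1 of [4] bounds $\gamma_2$ by a series $G(\mu,\sigma)$, obtained by treating each mode separately. It yields $\gamma_2=1/\sqrt3$ when $\mu\sigma\ge1$. When $\mu\sigma<1$ it leaves a gap, and $G$ diverges as $\sigma\to0^+$ however large $\mu$ is. The upper bound for $\gamma_\infty$ in [4] requires $2<2\mu\sigma+\sigma^2\pi^2$, which excludes weak damping.

Define

$$\mu_*(\sigma):=\max_{0\le c\le\pi}(2c-\sigma c^2)=\begin{cases}2\pi-\pi^2\sigma,&\sigma\le1/\pi,\\ 1/\sigma,&\sigma\ge1/\pi,\end{cases}\tag{3}$$

and let $W$ solve

$$\mu W-\sigma W''=2,\qquad W(0)=W(1)=0.\tag{4}$$

For system (1), (2) with $\sigma>0$, $\mu\ge0$, we prove that:

- $\gamma_2=1/\sqrt3$ if and only if $\mu\ge\mu_*(\sigma)$ (Theorem 3.1);
- $|\gamma_2-\|W\|_2|\le2.4$, and $|\gamma_p-\|W\|_p|\le C$ for all $1\le p\le\infty$ with an absolute constant $C$ (Theorems 3.2 and 2.3);
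- every $\gamma_p$ is non-increasing in $\mu$ and in $\sigma$ (Theorem 2.2);
- if $\mu\ge4$, then $\gamma_\infty\le\coth(\mu/2)$, and this bound is attained in the limit $\sigma\to0^+$ (Theorem 2.4).

The main tool is a comparison principle based on subordination. Subordination through Bernstein functions is classical in viscoelasticity [8,12,1]. What we add is a criterion for subordinating one damped string to another: their bands of underdamped wave numbers must be nested. It reduces the sufficiency part of Theorem 3.1 to one inequality for the critically damped telegraph equation. Our second tool is an approximation by waves that diffuse slowly. Such approximations appear in [9]; here we need, and prove, error bounds that are integrated over all times and are uniform in both coefficients.

Section 2 contains the comparison principle and the results in the sup norm, and Section 3 the results in the $L^2$ norm. The proofs are in Section 4. Section 5 illustrates the statements and Section 6 concludes.

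**Notation.**

* $u[t]$ is the profile $u(t,\cdot)$, and $\|\cdot\|_p$ is the norm of $L^p(0,1)$. Inequalities between functions of $x$ hold almost everywhere.
* $c_n:=n\pi$ and $[f]_n:=\int_0^1f(x)\sin(c_nx)\,dx$, so that $\|f\|_2^2=2\sum_{n\ge1}[f]_n^2$.
* For a function $h$ of time, $\hat h$ is its Laplace transform and $|h|_1:=\int_0^\infty|h(t)|\,dt$.
* $\mathcal U$ is the set of Borel functions $D:[0,\infty)\to[-1,1]$, and $\mathrm{sq}(t):=\operatorname{sign}\sin(\pi t)$.
* $C$ denotes absolute constants, which may change from line to line.

## 2. Asymptotic Gain in the Sup Norm

*2.1. Background*

As in [4], a solution is a function $u\in C^2([0,\infty)\times[0,1])$, with $u_t[t]\in C^2([0,1])$ for all $t\ge0$, that satisfies (1), (2) for a bounded $d\in C^2([0,\infty))$. For $1\le p\le\infty$, the gain $\gamma_p=\gamma_p(\mu,\sigma)$ is the least $\gamma\in[0,\infty]$ such that every solution satisfies

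$$\limsup_{t\to\infty}\|u[t]\|_p\le\gamma\sup_{t\ge0}|d(t)|.$$

Set $k_n:=(\mu+\sigma c_n^2)/2$ and $P_n(s):=s^2+2k_ns+c_n^2$. The impulse response $h_n$ of the $n$-th mode is defined by

$$\hat h_n(s)=\frac{c_n(1+\sigma s)}{P_n(s)}=\frac{c_n}{z(s)+c_n^2},\qquad z(s):=\frac{s(s+\mu)}{1+\sigma s}.\tag{5}$$

For bounded Borel $D$, define $KD=K_{\mu,\sigma}D$ by

$$[KD]_n:=\int_0^\infty h_n(t)D(t)\,dt.\tag{6}$$

This is the profile produced by the past input $D$, read backwards in time. In particular $K1=1-x$.

Definitions (5), (6) also make sense for the telegraph equation ($\sigma=0$, $\mu>0$), which we use as an auxiliary system. We call $(\mu,\sigma)$ *admissible* if $\mu,\sigma\ge0$ and $\mu+\sigma>0$. Lemmas 4.1 and 4.2 show that $K\mathcal U$ is bounded in $L^2(0,1)$ for every admissible pair. The following representation is standard for finite-dimensional systems.

**Proposition 2.1:** *If $\sigma>0$, $\mu\ge0$ and $1\le p\le\infty$, then $\gamma_p=\sup_{D\in\mathcal U}\|KD\|_p$.*

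*2.2. A Comparison Principle*

The band of underdamped wave numbers is the open interval

$$B(\mu,\sigma):=\{c>0:\ \mu+\sigma c^2<2c\}.$$

It is empty exactly when $\mu\sigma\ge1$. Otherwise its left endpoint is

$$\kappa:=\frac{\mu}{1+\sqrt{1-\mu\sigma}}.\tag{7}$$

**Theorem 2.2:** *Let $(\mu,\sigma)$ and $(\tilde\mu,\tilde\sigma)$ be admissible, with $\tilde\mu\tilde\sigma\le1$ and $B(\mu,\sigma)\subseteq B(\tilde\mu,\tilde\sigma)$. Then*

$$K_{\mu,\sigma}\,\mathcal U\subseteq K_{\tilde\mu,\tilde\sigma}\,\mathcal U.$$

*Consequently, on $\{\sigma>0,\ \mu\ge0\}$ every gain $\gamma_p$, $1\le p\le\infty$, is non-increasing in $\mu$ and in $\sigma$, and it equals $\|1-x\|_p$ when $\mu\sigma\ge1$.*

*2.3. Estimates in the Sup Norm*

**Theorem 2.3:** *There is an absolute constant $C$ such that, for all $\sigma>0$, $\mu\ge0$ and $D\in\mathcal U$,*

$$|KD|\le W+C,\qquad K\,\mathrm{sq}\ge W-C.\tag{8}$$

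*Hence $|\gamma_p-\|W\|_p|\le C$ for all $1\le p\le\infty$. In particular,*

$$\left|\gamma_\infty-\frac2\mu\left(1-\frac1{\cosh\big(\tfrac12\sqrt{\mu/\sigma}\big)}\right)\right|\le C,$$

*where the subtracted term is read as $1/(4\sigma)$ when $\mu=0$.*

Thus a square wave of period 2 is a worst-case input up to a bounded error, simultaneously for all norms and all coefficients.

The next bound is fully explicit. For $\kappa>0$ put $\theta:=\coth(\kappa/2)$, $\alpha:=\kappa\sqrt{\theta-1}$, $\beta:=\alpha/\sqrt\theta$ and

$$V_\kappa(x):=\frac\theta2\,\frac{\cos(\alpha(x-\frac12))}{\cos(\alpha/2)}+\frac1{2\theta}\,\frac{\sinh(\beta(\frac12-x))}{\sinh(\beta/2)}.\tag{9}$$

Note that $\alpha^2=2\kappa^2/(e^\kappa-1)<4$.

**Theorem 2.4:** *Let $\mu>0$, $\sigma\ge0$, $\mu\sigma<1$, and let $\kappa$ be given by (7). Then $|KD|\le V_\kappa$ for all $D\in\mathcal U$. If $\sigma>0$ and $\kappa\ge2$, then $\gamma_\infty\le\coth\kappa$. Moreover, for every $\mu\ge4$,*

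$$\sup_{\sigma>0}\gamma_\infty(\mu,\sigma)=\lim_{\sigma\to0^+}\gamma_\infty(\mu,\sigma)=\coth(\mu/2).$$

## 3. Asymptotic Gain in the L² Norm

*3.1. The Critical Curve*

A constant input shows that $\gamma_2\ge1/\sqrt3$. Our main result identifies all the cases of equality.

**Theorem 3.1:** *Let $\sigma>0$ and $\mu\ge0$. If $\mu\ge\mu_*(\sigma)$, then $\gamma_2=1/\sqrt3$. If $\mu<\mu_*(\sigma)$, then $\gamma_2>1/\sqrt3$.*

The condition $\mu\ge\mu_*(\sigma)$ says that no wave number in $(0,\pi]$ is underdamped. Any number of higher modes may be underdamped. Each of them can be driven beyond its static value, but the theorem shows that this never raises the $L^2$ norm above $1/\sqrt3$. An estimate that treats the modes separately cannot detect this.

*3.2. The Gain Below the Critical Curve*

The following estimate holds for all coefficients and is most informative for weak damping.

**Theorem 3.2:** *For all $\sigma>0$ and $\mu\ge0$,*

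$$\left|\gamma_2-\|W\|_2\right|\le2.4,\qquad \|W\|_2^2=\sum_{n\ \mathrm{odd}}\frac{32}{n^2\pi^2(\mu+n^2\pi^2\sigma)^2}.$$

*In particular, $\gamma_2/\|W\|_2\to1$ as $\mu+\sigma\to0$.*

## 4. Proofs of Main Results

We omit the index $n$ when only one mode is involved. Define $g_n$, $h_n^0$ and $e_n$ by

$$\hat g_n=1/P_n,\qquad h_n^0(t):=e^{-k_nt}\sin(c_nt),\qquad e_n:=h_n-h_n^0.$$

Let $K^0$ be given by (6) with $h_n^0$ in place of $h_n$. We have $|h_n^0|_1\le c_n/k_n^2$ and

$$\hat e_n(s)=\frac{\sigma c_ns}{P_n(s)}+\frac{c_nk_n^2}{P_n(s)\,(P_n(s)+k_n^2)}.\tag{10}$$

**Lemma 4.1:** *For every admissible pair and every $n$,*

$$|g_n|_1\le c_n^{-2}\coth\frac{\pi k_n}{2c_n},\qquad 2k_n|\dot g_n|_1\le2.1,\qquad |e_n|_1\le\frac{3.1}{c_n}.$$

**Proof:** Suppose $k\ge c$. Then $g$ is non-negative and unimodal, and $|g|_1=c^{-2}$. Since $\dot g+2kg=1-c^2\int_0^tg\le1$, we have $2k\max g\le1$. Hence $2k|\dot g|_1\le2$.

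Suppose $k<c$, and write $k=c\cos\phi$, $\omega=c\sin\phi$ with $0<\phi<\pi/2$. Then $g=e^{-kt}\sin(\omega t)/\omega$ and $|g|_1=c^{-2}\coth(\pi k/(2\omega))$, which gives the first bound. The first maximum of $g$ is at $t_1=\phi/\omega\ge1/c$ and equals $e^{-kt_1}/c$. Successive extrema shrink by the factor $e^{-\pi k/\omega}$. Using $1/(1-e^{-y})\le1+1/y$, we get

$$2k|\dot g|_1=\frac{4k\,g(t_1)}{1-e^{-\pi k/\omega}}\le4e^{-k/c}\Big(\frac kc+\frac1\pi\Big)\le4e^{1/\pi-1}<2.1.$$

Finally, (10) says that $e=\sigma c\,\dot g+k^2g*h^0$. Since $\sigma c\le2k/c$, the first term has norm at most $2.1/c$. With $y=k/c$, the second has norm at most

$$\frac1c\cdot\frac{y^2\coth^2(\pi y/2)}{1+y^2}\le\frac1c,$$

because $y^2\coth^2(\pi y/2)\le y^2+4/\pi^2$. ◁

**Lemma 4.2:** *Let $(\mu,\sigma)$ be admissible and $\Gamma:=K^0\mathrm{sq}$. Then $\Gamma$ is bounded, $|K^0D|\le\Gamma$ for all $D\in\mathcal U$, and*

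$$[\Gamma]_n=\frac{c_n\theta_n}{k_n^2+c_n^2},\qquad\theta_n:=\begin{cases}\coth(k_n/2),&n\text{ odd},\\ \tanh(k_n/2),&n\text{ even}.\end{cases}\tag{11}$$

*If $\sigma>0$, then $\|\Gamma-W\|_2\le1/\sqrt3$ and $\|\Gamma-W\|_\infty\le C$.*

**Proof:** If $\sigma=0$, comparing sine coefficients gives

$$K^0D(x)=\sum_{m\ge0}\left(e^{-\mu(2m+x)/2}D(2m+x)-e^{-\mu(2m+2-x)/2}D(2m+2-x)\right).\tag{12}$$

Hence $|K^0D|\le\Gamma=\cosh(\mu(1-x)/2)/\sinh(\mu/2)$.

If $\sigma>0$, then $\sum|h_n^0|_1<\infty$ and

$$K^0D(x)=\int_0^\infty e^{-\mu t/2}\,\Theta(\sigma t/2,x,t)D(t)\,dt,\qquad\Theta(\tau,x,y):=2\sum_ne^{-c_n^2\tau}\sin(c_nx)\sin(c_ny).$$

The Dirichlet heat kernel $\Theta$ is non-negative for $x,y\in[0,1]$, and it is odd and 2-periodic in $y$. So $\mathrm{sq}(y)\Theta\ge0$, and again $|K^0D|\le\Gamma$. Formula (11) follows by summing the integrals over the intervals $[m,m+1]$.

By (4), $[W]_n=2/(c_nk_n)$ for odd $n$ and $[W]_n=0$ for even $n$. Therefore

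$$[\Gamma-W]_n=\frac{\chi_n}{c_n}\cdot\frac1{1+(k_n/c_n)^2}-\frac{2k_n}{c_n(k_n^2+c_n^2)}\mathbf 1_{n\text{ odd}},$$

where $\chi_n=\coth(k_n/2)-2/k_n$ for odd $n$ and $\chi_n=\tanh(k_n/2)$ for even $n$. The first term lies in $[0,1/c_n]$, and the subtracted term lies in $[0,c_n^{-2}]$. Thus $|[\Gamma-W]_n|\le1/c_n$, which gives the $L^2$ bound.

On each parity class, $\chi_n\in[0,1]$ is monotone and $k_n/c_n$ is convex. So $\chi_n/(1+(k_n/c_n)^2)$ has total variation at most 3 on each class. The partial sums of $\sum\sin(c_nx)/c_n$ over odd $n$, and over even $n$, are uniformly bounded. Summation by parts gives the $L^\infty$ bound. ◁

**Proof of Proposition 2.1:** Let $u$ be a solution and $y_n(t):=[u[t]]_n$. As in [4, (46)], integration by parts gives

$$\ddot y_n+2k_n\dot y_n+c_n^2y_n=c_n(\sigma\dot d+d).$$

Let $d^t(\tau):=d(t-\tau)$ for $\tau\le t$, and $d^t(\tau):=0$ otherwise. Since $u[0]\in C^2$, we have $y_n(0)=d(0)/c_n+\eta_n$ with $\eta_n=O(n^{-2})$. Solving the equation yields

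$$y_n(t)-[Kd^t]_n=\frac{d(0)}{c_n}(\dot g_n+\mu g_n)+\eta_n(\dot g_n+2k_ng_n)+\dot y_n(0)g_n.$$

As $n\to\infty$, one root of $P_n$ tends to $-1/\sigma$ and the other is asymptotic to $-\sigma c_n^2$. So there are $M,\delta>0$ with $|g_n|+|\dot g_n|\le Mn^{-2}e^{-\delta t}$ for all $n$ and all $t\ge1$. The right-hand side above is therefore $O(n^{-2}e^{-\delta t})$, and $\|u[t]-Kd^t\|_\infty\to0$. This proves $\gamma_p\le\sup_{\mathcal U}\|KD\|_p$.

Conversely, let $D\in\mathcal U$. Choose $T_j\to\infty$ and smooth $D_j\in\mathcal U$, compactly supported in $(0,T_j)$, with $D_j\to D$ a.e. Put $t_j:=T_1+\dots+T_j$, and define $d(t_j-\tau):=D_j(\tau)$ for $0\le\tau\le T_j$.

This input is smooth and vanishes near 0, so by [4, Proposition 2.2] there is a solution with zero initial data. We have $d^{t_j}\to D$ a.e., and $|h_n|_1=O(1/n)$ by Lemma 4.1. Dominated convergence gives $u[t_j]\to KD$ in $L^2$. Hence $\gamma_p\ge\liminf\|u[t_j]\|_p\ge\|KD\|_p$. ◁

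**Proof of Theorem 2.2:** Quantities with a tilde refer to $(\tilde\mu,\tilde\sigma)$. Let $\Delta(\zeta):=(\mu-\sigma\zeta)^2+4\zeta$ be the discriminant of $s^2+(\mu-\sigma\zeta)s-\zeta$. For real $\zeta$, we have $\Delta(\zeta)<0$ exactly when $\zeta=-c^2$ with $c\in B(\mu,\sigma)$. The inclusion of the bands therefore gives

$$s\notin\mathbb R,\ z(s)\in\mathbb R\quad\Longrightarrow\quad\Delta(z(s))<0\quad\Longrightarrow\quad\tilde\Delta(z(s))<0.\tag{13}$$

The zeros of $\tilde\Delta$ are real, because $\tilde\mu\tilde\sigma\le1$. Also $\tilde\Delta(z(s))>0$ for $s>0$. By (13), $\tilde\Delta\circ z$ has no zeros in the simply connected domain $\Omega:=\mathbb C\setminus(-\infty,0]$. Thus

$$\psi(s):=\tfrac12\Big(\tilde\sigma z(s)-\tilde\mu+\sqrt{\tilde\Delta(z(s))}\Big),$$

with the root chosen positive for $s>0$, is analytic in $\Omega$ and satisfies

$$\psi(\psi+\tilde\mu)=z\,(1+\tilde\sigma\psi).\tag{14}$$

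On $(0,\infty)$ we have $\psi>0$ and $\tilde z\circ\psi=z$. Hence $\psi'>0$ there, and $\psi(0^+)=0$.

Suppose that $\psi(s)$ is real for some non-real $s$. Then $z(s)$ is real. Indeed, if $\tilde\mu\tilde\sigma<1$, then (14) excludes $1+\tilde\sigma\psi=0$; and if $\tilde\mu\tilde\sigma=1$, then $\psi=\tilde\sigma z$. So (14) is a real quadratic equation with a real root and, by (13), a negative discriminant. This is impossible. Therefore $\operatorname{Im}\psi$ has constant sign in the upper half-plane, and the sign is positive because $\psi'(1)>0$.

A non-negative function on $(0,\infty)$ with such an analytic extension is a complete Bernstein function [10, Theorem 6.2]. Since $\psi(0^+)=0$, there is a vaguely continuous family of probability measures $\nu_y$ on $[0,\infty)$, $y\ge0$, with Laplace transforms $e^{-y\psi(s)}$ [10, Theorem 5.2]. By (5),

$$\hat h_n(s)=\int_0^\infty\tilde h_n(y)e^{-y\psi(s)}\,dy\qquad(s>0).$$

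Uniqueness of Laplace transforms gives $h_n(t)\,dt=\int_0^\infty\tilde h_n(y)\,\nu_y(dt)\,dy$. Hence $KD=\tilde K\tilde D$, where $\tilde D(y):=\int D\,d\nu_y$ belongs to $\mathcal U$ and does not depend on $n$. This proves the inclusion.

For $(\tilde\mu,\tilde\sigma)=(1,1)$ we have $\tilde h_n=c_ne^{-c_n^2t}$, the modal response of the heat equation. Its boundary kernel is non-negative, so

$$|K_{1,1}D|\le K_{1,1}1=1-x\qquad(D\in\mathcal U).\tag{15}$$

If $\mu\sigma\ge1$, the band is empty, and comparison with $(1,1)$ gives $\gamma_p=\|1-x\|_p$. This is the least value that $\gamma_p$ can take. Since the band shrinks when $\mu$ or $\sigma$ increases, monotonicity follows. ◁

**Proof of Theorem 2.3:** First let $\mu\le1$ and $\sigma\le1$. By Lemma 4.2, it suffices to prove that $\|KD-K^0D\|_\infty\le C$ for $D\in\mathcal U$. Call $n$ *low* if $c_n\le1/\sigma$, and *high* otherwise.

*Step 1: removal of a heat kernel.* Put $q_n(t):=\sigma c_ne^{-(\sigma c_n^2+1/\sigma)t}$. By (15) and a change of time scale, the function with sine coefficients $\int q_nD$ is bounded by 1. Also $\sum_{\rm low}|q_n|_1\le\sum_{\rm low}\sigma^2c_n\le C$.

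For high $n$ we use the identity

$$\hat h-\hat q=\frac{c\,\big((2-\mu\sigma)s+1/\sigma\big)}{P(s)\,(s+\sigma c^2+1/\sigma)}.$$

Here $2k\ge\sigma c^2\ge c$, so Lemma 4.1 gives

$$|h-q|_1\le\frac1{\sigma c}\Big(2|\dot g|_1+\frac{|g|_1}\sigma\Big)\le\frac C{\sigma^2c^3}.$$

Moreover $|h^0|_1\le4/(\sigma^2c^3)$, and $\sum_{\rm high}\sigma^{-2}c_n^{-3}\le C$. It remains to bound $\big|\sum_{\rm low}e_n(\cdot)\sin(c_nx)\big|_1$ uniformly in $x$.

*Step 2: low modes.* Let $N=2^j$ be low, and let $I$ be the set of low $n\in[N,2N)$. Put $\eta:=k_N/2$ and $f(t):=\sum_{n\in I}e_n(t)\sin(c_nx)$.

For $n\in I$ we have $2\eta\le k\le8\eta$ and $k/c\le\frac1{2\pi}+\frac12<\frac23$. The roots of $P$ are $-k\pm i\omega$, with $\omega\ge c/2$ and $0\le c-\omega\le k$. The roots of $P+k^2$ are $-k\pm ic$. Thus, for $s=-\eta+i\xi$ with $\xi\ge0$,

$$\min\big(|P(s)|,\,|P(s)+k^2|\big)\ge\tfrac1{20}(\xi+c)(\eta+|\xi-c|).$$

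Since $|s|\le\xi+c$ and $\sigma c\le2k/c$, formula (10) gives

$$|\hat e_n(-\eta+i\xi)|\le\frac{C\eta}{N(\eta+|\xi-c_n|)}.$$

For real $a$ we have $(1+|\xi|)(1+|\xi-a|)\ge1+|a|$. Together with the Cauchy-Schwarz inequality, this shows that

$$\int_{\mathbb R}\frac{d\xi}{(1+|\xi|)(1+|\xi-a|)}\le(1+|a|)^{-1/3}\int_{\mathbb R}\frac{d\xi}{(1+|\xi|)^{4/3}}.$$

The Cauchy-Schwarz inequality and Plancherel's theorem now yield

$$|f|_1^2\le\frac1{2\pi\eta}\int_0^\infty|\hat f(-\eta+i\xi)|^2d\xi\le\frac C{N^2}\sum_{n,m\in I}\Big(1+\frac{|n-m|}\eta\Big)^{-1/3}\le\frac CN+C\Big(\frac\eta N\Big)^{1/3}.$$

As $\eta\le1+3\sigma N^2$, we obtain $|f|_1\le C(N^{-1/6}+(\sigma N)^{1/6})$. The sum of these bounds over dyadic $N\le1/\sigma$ is at most $C$. This proves (8) when $\mu,\sigma\le1$.

*Step 3: remaining coefficients.* The maximum principle gives $0\le W\le\min(2/\mu,1/(4\sigma))$. If $\max(\mu,\sigma)>1$, apply Theorem 2.2 with $\tilde\mu=\min(\mu,1)$ and $\tilde\sigma=\min(\sigma,1)$. Both $W$ and $\tilde W$ are at most 2, so $|KD|\le2+C$, and (8) holds with a larger constant.

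The remaining assertions follow from Proposition 2.1 and $\|W\|_\infty=W(1/2)$. ◁

**Proof of Theorem 2.4:** Since $B(\mu,\sigma)\subseteq(\kappa,\infty)=B(2\kappa,0)$, Theorem 2.2 reduces the pointwise bound to the pair $(2\kappa,0)$. For this pair, (10) reads $h_n=h_n^0+\kappa^2c_n^{-1}h_n^0*h_n$. Equivalently,

$$KD=K^0D+\kappa^2\int_0^\infty e^{-\kappa\tau}\mathcal A(\tau)K[D(\tau+\cdot)]\,d\tau,\tag{16}$$

where $\mathcal A(\tau)$ multiplies the $n$-th sine coefficient by $\sin(c_n\tau)/c_n$.

The operator $\mathcal A(\tau)$ is odd and 2-periodic in $\tau$. For $0\le\tau\le1$, d'Alembert's formula gives

$$\mathcal A(\tau)f(x)=\frac12\int_{|x-\tau|}^{1-|1-x-\tau|}f(y)\,dy.$$

Hence $\mathrm{sq}(\tau)\mathcal A(\tau)$ preserves positivity, and

$$\|\mathcal A(\tau)f\|_\infty\le\|f\|_2,\qquad|\mathcal A(\tau)f(x)|\le x\|f\|_\infty.\tag{17}$$

In particular, (16) shows that $K\mathcal U$ is bounded in $L^\infty$.

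The positive operator $\mathcal G:=\kappa^2\int_0^\infty e^{-\kappa\tau}\mathrm{sq}(\tau)\mathcal A(\tau)\,d\tau$ multiplies the $n$-th coefficient by $\kappa^2\theta_n/(\kappa^2+c_n^2)$. Therefore

$$\mathcal G1=\theta\left(1-\frac{\cosh(\kappa(x-\frac12))}{\cosh(\kappa/2)}\right)\le\tanh(\kappa/4)<1.$$

From (9) we compute $[V_\kappa]_n=c_n\theta_n/(c_n^2+\kappa^2(1-\theta_n))$, so $V_\kappa=\Gamma+\mathcal GV_\kappa$. Let $m<\infty$ be the least non-negative constant such that $|KD|\le V_\kappa+m$ for all $D\in\mathcal U$. By (16),

$$|KD|\le\Gamma+\mathcal G(V_\kappa+m)\le V_\kappa+m\tanh(\kappa/4).$$

Thus $m=0$.

If $\kappa\ge2$, then $\theta\le1.32$ and $\beta\le\alpha\le1.12$. Hence

$$V_\kappa'\le\frac{\theta\alpha}2\tan\frac\alpha2-\frac\beta{2\theta\sinh(\beta/2)}<0.47-0.7<0,$$

and $\gamma_\infty\le V_\kappa(0)=\coth\kappa$.

Finally, let $\mu\ge4$. Since $\kappa\ge\mu/2$, and since $\gamma_\infty=1$ when $\mu\sigma\ge1$, we have $\gamma_\infty\le\coth(\mu/2)$ for all $\sigma>0$. As $\sigma\to0^+$, each $h_n$ converges in $L^1$. So the uniformly bounded functions $K_{\mu,\sigma}\mathrm{sq}$ converge weak-* to $K_{\mu,0}\mathrm{sq}$. By (16) and (17), the latter function tends to $\Gamma(0)=\coth(\mu/2)$ as $x\to0^+$. Weak-* lower semicontinuity of the norm gives the limit. ◁

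The next lemma is the core of Theorem 3.1.

**Lemma 4.3:** *For all $D\in\mathcal U$, $\|K_{2\pi,0}D\|_2\le1/\sqrt3$.*

**Proof:** We stretch space and time by the factor $\pi$. Let $\omega_n:=\sqrt{n^2-1}$, and read $\sin(\omega_1t)/\omega_1$ as $t$. Define

$$b_n(D):=\int_0^\infty e^{-t}\,\frac{n\sin(\omega_nt)}{\omega_n}D(t)\,dt,\qquad U_D(x):=\frac2\pi\sum_nb_n(D)\sin(nx),\quad0<x<\pi.$$

Then $U_D(x)=K_{2\pi,0}[D(\pi\,\cdot)](x/\pi)$ and $U_1=v:=1-x/\pi$. Write

$$\|b\|^2:=\sum_{n\ge1}b_n^2=\frac\pi2\int_0^\pi U_D^2,\qquad\|b\|_*^2:=\sum_{n\ge2}b_n^2.$$

We must show that $\|b(D)\|^2\le\pi^2/6$. The plan is to show that a counterexample has a large first mode. It can then be made constant for $t>2.9$ without loss, and such inputs are controlled by positivity.

*Step 1: two general estimates.* For $\kappa=\pi$ we have $1.0903<\theta<1.0904$, $\theta/(2\cos(\alpha/2))<0.613$ and $(\beta/2)/\sinh(\beta/2)>0.966$. So (9) gives $V_\pi(x)\le0.613+(1.034-2x)/(2\theta)\le1.09-0.9x$. By Theorem 2.4,

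$$|U_D(x)|\le1.09-0.9\,x/\pi.\tag{18}$$

Put $\epsilon_n(t):=n\sin(\omega_nt)/\omega_n-\sin(nt)$, so that $\epsilon_1=t-\sin t$. For $n\ge2$, variation of constants gives

$$\epsilon_n(t)=\frac1{\omega_n}\int_0^t\sin(n(t-s))\sin(\omega_ns)\,ds.$$

The inequality $|ab|\le(a^2+b^2)/2$ yields $|\epsilon_n|\le\omega_n^{-1}\big(\frac t2+\frac1{4\sqrt3}\big)$. Since $\sum_{n\ge2}\omega_n^{-2}=3/4$,

$$\|\epsilon(t)\|_*\le\frac{\sqrt3}4t+\frac18.\tag{19}$$

*Step 2: positivity before the first reflection.* We use the classical identity [2, §6.677]

$$\frac{\sin(\omega_nt)}{\omega_n}=\int_0^tI_0\big(\sqrt{t^2-x^2}\big)\cos(nx)\,dx,$$

where $I_j$ are the modified Bessel functions. Let $J(r^2):=I_1(r)/r$. Then $J$ is increasing and $J(y)\ge\frac12+\frac y{16}$ for $y\ge0$. Integration by parts shows that, for $D$ supported in $[0,\pi]$,

$$U_D(x)=e^{-x}D(x)+\int_x^\pi\ell(t,x)D(t)\,dt,\qquad\ell(t,x):=e^{-t}xJ(t^2-x^2)\ge0.\tag{20}$$

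For $T\le\pi$, let $S_T$ be the profile $U_D$ with $D=\mathbf 1_{[0,T]}$. It vanishes for $x>T$, and $S_T(0)=1$, $S_T(T^-)=e^{-T}$.

The function $\Psi:=e^{-t}I_0(\sqrt{t^2-x^2})$ satisfies $\Psi_{xx}=\Psi_{tt}+2\Psi_t$, $\Psi_x=-\ell$ and $\Psi(x,x)=e^{-x}$. Differentiating (20), we obtain for $x<T$

$$S_T'(x)=-(\Psi_t+2\Psi)(T,x)=-e^{-T}\Big(I_0\big(\sqrt{T^2-x^2}\big)+TJ(T^2-x^2)\Big).$$

This is increasing in $x$. So $S_T$ is convex on $[0,T)$, and $S_T\le1-(1-e^{-T})x/T$ there. Since $(1-e^{-2.9})/2.9>1/\pi$, we conclude that

$$0\le S_{2.9}\le v.\tag{21}$$

*Step 3: inputs supported in $[0,\pi]$.* For such $D\in\mathcal U$, formula (20) gives

$$\int_0^\pi(S_\pi^2-U_D^2)\ge\int_0^\pi\!\!\int_0^\pi Q(t,s)\big(1-D(t)D(s)\big)\,dt\,ds.$$

Here $Q$ is symmetric and, for $s<t$,

$$Q(t,s)=e^{-s}\ell(t,s)+\int_0^s\ell(t,x)\ell(s,x)\,dx\ge e^{-t-s}\Big(\frac s2+\frac{s(t^2-s^2)}{16}+\frac{s^3}{12}\Big).$$

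The last bracket is at least $s(\frac12+\frac{t^2}{16})\ge ts/(2\sqrt2)$. Put $b^+:=b(\mathbf 1_{[0,\pi]})$, so that $b_1^+=1-(1+\pi)e^{-\pi}$. We obtain

$$\|b^+\|^2-\|b(D)\|^2\ge\frac\pi{4\sqrt2}\big((b_1^+)^2-b_1(D)^2\big).\tag{22}$$

For $n\ge2$, let $\delta_n:=\pi(n-\omega_n)\in(0,\pi/3)$. Direct integration gives

$$nb_n^+=1-(-1)^ne^{-\pi}\Big(\cos\delta_n-\frac{\sin\delta_n}{\omega_n}\Big),$$

and the bracket lies in $[0,1]$. Hence

$$\|b^+\|_*^2\le\frac{\pi^2}{24}+(1+e^{-\pi})^2\Big(\frac{\pi^2}8-1\Big)<0.6656.$$

Also $(b_1^+)^2<0.6741$ and $0.444<1-\pi/(4\sqrt2)<0.445$. So (22) implies

$$\|b(D)\|_*^2\le0.966-0.444\,b_1(D)^2.\tag{23}$$

*Step 4: inputs supported in $[\pi,\infty)$.* For such $D\in\mathcal U$, we have $|b_1(D)|\le(1+\pi)e^{-\pi}<0.179$. Write $b_n=a_n+\int e^{-t}\epsilon_nD$, where $a_n:=\int e^{-t}\sin(nt)D$.

As in (12), $a_n=\int_0^\pi F(x)\sin(nx)\,dx$ for a function $F$ with

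$$|F(x)|\le\sum_{m\ge1}\big(e^{-2\pi m+x}+e^{-2\pi m-x}\big)=\frac{2\cosh x}{e^{2\pi}-1}.$$

Thus $\|a\|^2\le\frac\pi2(2\pi+\sinh2\pi)/(e^{2\pi}-1)^2<0.039^2$. By (19),

$$\|b(D)\|_*\le0.039+\frac{\sqrt3}4(1+\pi)e^{-\pi}+\frac{e^{-\pi}}8<0.122.\tag{24}$$

*Step 5: a counterexample has a large first mode.* Suppose that $D\in\mathcal U$ and that $b:=b(D)$ satisfies $\|b\|^2>\pi^2/6$. Split $D$ at $t=\pi$, and let $y:=|b_1(D\mathbf 1_{[0,\pi]})|$. By (23) and (24),

$$|b_1|\le y+0.179,\qquad\|b\|_*\le\sqrt{0.966-0.444y^2}+0.122.$$

The sum of the squares of the two right-hand sides is increasing for $0\le y\le0.59$. At $y=0.59$ it is less than $1.638<\pi^2/6$. Therefore $y>0.59$, which gives $\|b\|_*<1.023$ and $b_1^2>\pi^2/6-1.023^2>0.77^2$. Replacing $D$ by $-D$ if necessary, we have

$$b_1>0.77,\qquad\|b\|_*<1.023.\tag{25}$$

*Step 6: the input can be made constant for $t>2.9$.* Let $U^\sharp$ be the odd $2\pi$-periodic extension of $U_D$. Parseval's identity gives, for every $E\in\mathcal U$,

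$$\sum_nb_n\,b_n(E)=\int_0^\infty e^{-t}R(t)E(t)\,dt,\qquad R:=\frac\pi2U^\sharp+\sum_nb_n\epsilon_n.\tag{26}$$

Let $\delta(t):=\operatorname{dist}(t,2\pi\mathbb Z)$. By (18), (19) and (25),

$$R(t)\ge0.327\,t+0.45\,\delta(t)-0.77\sin t-1.841\qquad\text{a.e.}$$

The right-hand side is positive for all $t\ge2.9$:

- On $[2.9,\pi]$ it is at least $0.777\cdot2.9-0.77\cdot0.242-1.841>0.2$.
- On $[\pi,2\pi]$ we have $\sin t\le0$ and $\delta=2\pi-t$, so it is at least $0.327\cdot2\pi-1.841>0.2$.
- On $[2\pi,\infty)$ we have $t\ge2\pi+\delta$ and $|\sin t|\le\delta$, so the same lower bound holds.

Let $E:=D$ on $[0,2.9]$ and $E:=1$ afterwards. By (26), $\|b\|^2\le\sum b_nb_n(E)$, and hence $\|b\|\le\|b(E)\|$.

On the other hand, $U_E=v-U_{1-E}$, where $1-E$ takes values in $[0,2]$ and is supported in $[0,2.9]$. By (20) and (21), $0\le U_{1-E}\le2v$. So $|U_E|\le v$ and $\|b(E)\|^2\le\pi^2/6$. This contradicts $\|b\|^2>\pi^2/6$. ◁

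**Proof of Theorem 3.1:** Let $\mu\ge\mu_*(\sigma)$. By (3), $B(\mu,\sigma)\subseteq(\pi,\infty)=B(2\pi,0)$. Proposition 2.1, Theorem 2.2 and Lemma 4.3 give $\gamma_2\le1/\sqrt3$. Equality holds because $K1=1-x$.

Now let $\mu<\mu_*(\sigma)$. Then $B(\mu,\sigma)$ meets $(0,\pi]$, so $\mu\sigma<1$ and the number $\kappa$ in (7) satisfies $\kappa<\min(\pi,1/\sigma)$.

The series $\rho:=2\sum h_n/c_n$ converges in $L^1(0,\infty)$, and

$$\int_0^1(1-x)KD\,dx=\int_0^\infty\rho D\,dt,\qquad\hat\rho(s)=\sum_n\frac2{z(s)+c_n^2},\qquad\hat\rho(0)=\frac13.$$

Suppose that $\gamma_2=1/\sqrt3$. Taking $D=\operatorname{sign}\rho$ gives $|\rho|_1\le1/3$, so $\rho\ge0$ a.e.

Since $\mu+\sigma\kappa^2=2\kappa$, we have

$$z(s)+\kappa^2=\frac{(s+\kappa)^2}{1+\sigma s}.$$

As $\kappa<\pi$, the series for $\hat\rho$ is analytic near every real $s>-1/\sigma$. As $\kappa<1/\sigma$, we have $z(s)\to+\infty$ when $s\downarrow-1/\sigma$, so the series tends to 0.

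By Landau's theorem [14, Chapter II, Theorem 5b], the Laplace transform of a non-negative function is singular at its abscissa of convergence, if that abscissa is finite. So the Laplace integral of $\rho$ converges, and equals the series, for all $s>-1/\sigma$. For $s\le0$ this integral is at least $1/3$, a contradiction. ◁

**Proof of Theorem 3.2:** By Lemma 4.1, $\|KD-K^0D\|_2\le3.1/\sqrt3$ for all $D\in\mathcal U$. By Lemma 4.2, $\sup_{\mathcal U}\|K^0D\|_2=\|\Gamma\|_2$, and this number differs from $\|W\|_2$ by at most $1/\sqrt3$. Proposition 2.1 now gives the estimate, since $4.1/\sqrt3<2.4$. The series for $\|W\|_2^2$ is Parseval's identity, and its first term tends to infinity as $\mu+\sigma\to0$. ◁

## 5. Illustration of the Theorem Statements

Consider first a fixed $\mu>0$ and let $\sigma\to0^+$. The bound of [4] is $G^2=2\pi^{-2}\sum n^{-2}A_n^2$. For $2n\pi>\mu$, formula (30) of [4] gives

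$$\liminf_{\sigma\to0^+}A_n\ge\coth\frac{\pi\mu}{2\sqrt{4n^2\pi^2-\mu^2}}.$$

The right-hand side is asymptotic to $4n/\mu$ as $n\to\infty$, so $G\to\infty$. The true gain stays below $2/\mu+2.4$ by Theorem 3.2, and it equals $1/\sqrt3$ when $\mu\ge2\pi$.

The table lists some further consequences.

| Coefficients | Results of [4] | Present results |
|---|---|---|
| $\sigma=0.01$ | $\gamma_2=1/\sqrt3$ if $\mu\ge100$ | $\gamma_2=1/\sqrt3$ if and only if $\mu\ge6.184\ldots$ |
| $\mu=2\pi$ | $\gamma_2=1/\sqrt3$ if $\sigma\ge1/(2\pi)$ | $\gamma_2=1/\sqrt3$ and $1\le\gamma_\infty<1.004$ for all $\sigma>0$ |
| $\mu=0$, $\sigma\to0^+$ | no upper bound for $\gamma_\infty$ | $\gamma_\infty=\frac1{4\sigma}+O(1)$ and $\gamma_2=\frac1{\sqrt{30}\,\sigma}+O(1)$ |

For example, if $\mu=0$ and $\sigma=10^{-4}$, then Theorem 3.2 gives $1823.3<\gamma_2<1828.2$.

## 6. Concluding Remarks

For system (1), (2) we have found the exact set of damping coefficients for which constant disturbances are the worst ones in the $L^2$ norm. For all coefficients, we have determined the gain in every $L^p$ norm up to an absolute additive constant.

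Below the critical curve we do not obtain a closed formula for $\gamma_2$, and we have not computed the constant in Theorem 2.3. The comparison principle uses only the form (5) of the modal transfer functions, so it may also be useful for variable tension and for membranes.
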